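\documentclass[12pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm,fullpage,indentfirst}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}

\title{Separating Mechanisms from Intensity: Identification of Mediation Effects When Mechanisms Are Correlated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous treatment effects can identify mediation effects without sequential ignorability, provided that the effect on the mediator is uncorrelated across groups with the direct effect. Unequal treatment intensity breaks this condition, because compliance, attention and dose scale every mechanism at once. We determine when the mediation effect is identified if the intensity is unobserved and has an arbitrary distribution. With a common slope, and mechanisms that vary independently per unit of intensity, identification fails if and only if both mechanisms are gamma distributed. No moment, support or smoothness condition is needed. With bounded effects and independent random slopes, it fails if and only if the effect on the mediator has a fixed sign and is independent of the ratio of the two treatment effects. Neither result requires a proxy for intensity or a group without a direct effect. Under explicit conditions, we obtain root-$K$ estimators from $K$ groups of fixed size. We also extend the first result to nonparametric effects of multiple mediators and to endogenous intensity.
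\end{abstract}

\section{Introduction}

``The treatment moved the outcome most where it moved the mediator most. Does that reveal the mechanism?'' Much empirical work answers yes. Fu (2024) makes the answer precise. Regress group-level treatment effects on the outcome against group-level effects on the mediator. If the effect on the mediator is uncorrelated with the direct effect, the slope identifies the average causal mediation effect (ACME), whatever unobserved variables confound the mediator and the outcome. Fu calls this condition an \textit{isolated mechanism} and leaves identification with correlated mechanisms as an open question.

There is an ordinary reason for mechanisms to be correlated. A treatment is delivered more intensely in some groups than in others. Where more people receive it or attend to it, all of its effects are larger. The two treatment effects then rise together even if the mediator does nothing. The concern is acute for one of the designs that Fu proposes, which creates heterogeneity by varying intensity. Researchers can condition on the nominal dose, but they seldom observe the dose that is effectively received.

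The problem may look hopeless. We observe two numbers per group, while intensity, the mediator's response and the direct effect supply three unknown distributions, and heterogeneous slopes supply a fourth. We show that the ACME is nevertheless identified, and we find all the exceptions in two general models.

First, suppose that the slope is common to all groups. Theorem \ref{thm:one} shows that the identified set is a single point, two points or the whole line, and says exactly when each occurs. The whole line arises when the data can be explained by intensity alone. Two points arise only from gamma distributions. The theorem has no regularity conditions.

Second, suppose that the slope also varies, independently of the other components, and that effects are bounded, as they are for binary variables and survey scales. Theorem \ref{thm:two} shows that the ACME is identified if and only if the data cannot be explained by intensity alone. This condition is a property of the distribution of the two treatment effects. If the slope may depend arbitrarily on the direct effect, beta distributions are the only continuous exceptions.

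Section \ref{sec:frame} sets out the model and reviews earlier work. Section \ref{sec:id} states the theorems, and section \ref{sec:where} explains the restrictions behind them. Section \ref{sec:est} turns these restrictions into estimators that allow the group size to stay fixed. Section \ref{sec:ex} works through two examples, and section \ref{sec:ext} gives extensions and limitations. Proofs are in the Supplementary Information (SI).

\section{Causal Mediation with Shared Intensity}\label{sec:frame}

\subsection{Running Example}

We borrow Fu's example of a turnout experiment. In each of many towns, a mailing is randomly assigned. It may raise turnout through a sense of civic duty, which is measured, and through other channels, such as a reminder of the election date. Theory may suggest that these channels are unrelated among people who read the mailing. However, the share who read it differs across towns and is not recorded. A town in which half as many people read it shows half the effect through every channel.

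\subsection{Causal Decomposition}

Let $M(t)$ and $Y(t,m)$ be the potential mediator and outcome, and let $\E_k$ denote an average within group $k$. The effect on the mediator, and the natural direct and indirect effects (Robins and Greenland 1992), are
\begin{gather*}
\gamma_k=\E_k[M(1)-M(0)],\qquad \delta_k=\E_k[Y(1,M(0))-Y(0,M(0))],\\
\eta_k=\E_k[Y(1,M(1))-Y(1,M(0))].
\end{gather*}
The total effect is $\tau_k=\delta_k+\eta_k$. Randomization identifies $(\gamma_k,\tau_k)$. Following Fu, we regard groups as draws from a population and write the indirect effect as a slope times $\gamma_k$. We drop the subscript for a random group, and assume throughout that $\PP(\gamma\ne0)>0$.

\begin{assumption}[Shared Intensity]\label{ass:main}
There are unobserved random variables $C>0$, $G$, $B$ and $D$ such that
\[
\gamma=CG,\qquad \delta=CD,\qquad \eta=B\gamma ,
\]
and $C$, $G$ and the pair $(B,D)$ are mutually independent.
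\end{assumption}

In the example, $C$ is the share of readers, and $G$ and $D$ are the effect on the mediator and the direct effect among readers. If non-readers are unaffected, the product form is the usual identity for noncompliance (Angrist, Imbens and Rubin 1996). The substantive restriction is independence, which asks the mechanism to be isolated \textit{per unit of intensity}. Baseline levels and mediator--outcome confounding are unrestricted.

The ACME is $\E[\eta]=\E[B]\,\E[\gamma]$ whenever the means exist. We say that there is a \textit{common slope} if $B$ equals a constant $\beta$. Since $\Cov(\gamma,\delta)=\Var(C)\E[G]\E[D]$, mechanisms are typically correlated, and the effect on the regression is simple to state.

\begin{proposition}\label{prop:bias}
Under Assumption \ref{ass:main}, with finite second moments and $\Var(\gamma)>0$,
\[
\frac{\Cov(\gamma,\tau)}{\Var(\gamma)}\,\E[\gamma]=\E[\eta]+\frac{\Var(\E[\gamma\mid C])}{\Var(\gamma)}\,\E[\delta].
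\]
\end{proposition}

The regression credits the mediator with a share of the direct effect. That share equals the share of the variance of $\gamma$ that is due to intensity. It does not shrink with more or larger groups.

\subsection{Existing Approaches}

Standard mediation analysis assumes that the mediator is ignorable (Imai, Keele and Yamamoto 2010). Approaches based on heterogeneity instead impose exclusion restrictions (Reardon and Raudenbush 2013; Fu and Slough 2024) or require $\Cov(\gamma,\delta)=0$. The latter condition is due to Koles\'ar et al.\ (2015) and Bowden, Davey Smith and Burgess (2015). It is applied to collections of experiments by Bibaut et al.\ (2024) as well as by Fu. Other methods permit correlated direct effects but require a majority or plurality of them to be zero (Kang et al.\ 2016; Guo et al.\ 2018). Under Assumption \ref{ass:main}, the direct effect can be positive in every group and strongly correlated with $\gamma$.

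The bias in Proposition \ref{prop:bias} is a form of the spurious correlation of Pearson (1897); see also Casson (1973) on regression with a mismeasured deflator. \c{S}ent\"urk and M\"uller (2005) remove multiplicative distortions that are driven by an observed variable. Using independence and higher moments in place of an observed control goes back to work on measurement error (Reiers{\o}l 1950). Lewbel, Schennach and Zhang (2024) use this idea when the shared factor is \textit{additive}. In both of those papers, the obstacle to identification is normality.

The closest results with an unobserved \textit{multiplicative} factor are those of Mesters and Zwiernik (2024) on common variance models, extended through mean independence by Ribot, Seigal and Zwiernik (2025) and Mesters et al.\ (2026). They treat general linear systems, but the factor multiplies sources with mean zero, so the sources remain uncorrelated. Here this would mean assuming that the average direct effect is zero, in which case Proposition \ref{prop:bias} shows no bias. Centering $\gamma$ and $\tau$ does not help, because it destroys the product form. We know of no earlier identification theorem for the case of unrestricted means.

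\section{Identification with Correlated Mechanisms}\label{sec:id}

A \textit{representation} of the law of $(\gamma,\tau)$ is any $(C,G,B,D)$, with $C>0$ and the independence in Assumption \ref{ass:main}, such that
\[
(\gamma,\tau)\eqd\big(CG,\;C(D+BG)\big).
\]
A parameter is \textit{identified} if it has the same value in every representation that satisfies the maintained restrictions. There is one evident way for identification to fail.

\begin{definition}
Heterogeneity is \textit{pure intensity} if either $\gamma>0$ almost surely or $\gamma<0$ almost surely, and the ratio $\tau/\gamma$ is independent of $\gamma$.
\end{definition}

In this case we can take $C=|\gamma|$, so that the mediator has no variation of its own, and any slope fits. Our first theorem shows that there is only one other way to fail.

\begin{theorem}[Common Slope]\label{thm:one}
Suppose Assumption \ref{ass:main} holds with a common slope $\beta$. Let $\mathcal B$ be the set of slopes of all common-slope representations.

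(1) If heterogeneity is pure intensity, then $\mathcal B=\R$. This can happen only if $G$ is constant or $D=0$ almost surely.

(2) Suppose that some representation with slope $b$ has $G=p\,\Gamma_1$ and $D=q\,\Gamma_2$, where $p,q\neq0$ and $\Gamma_1,\Gamma_2$ are gamma variables with unit scale. Then $\mathcal B=\{b,\;b-q/p\}$.

(3) In every other case, $\mathcal B=\{\beta\}$.

If $G$ and $D$ are nonconstant, then $\beta$ is identified if and only if they are not both multiples of gamma variables.
\end{theorem}

The two slopes in part (2) have a simple origin. The sum $\Gamma_1+\Gamma_2$ is independent of $\Gamma_1/(\Gamma_1+\Gamma_2)$, so it can be absorbed into the intensity, leaving a constant direct effect per unit. Lukacs (1955) showed that this independence characterizes gamma variables. The work in Theorem \ref{thm:one} is to show that every ambiguity other than pure intensity has this particular form.

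\begin{remark}
The theorem places no restriction on the law of $C$, and all variables may be discrete or heavy-tailed. Normal mechanisms cause no difficulty. If the mediator is bounded, case (2) cannot occur.
\end{remark}

A common slope is restrictive, since civic duty may matter more for turnout in some towns than in others. The second theorem lets all four components vary.

\begin{theorem}[Random Slopes]\label{thm:two}
Suppose Assumption \ref{ass:main} holds and $\gamma$ and $\tau$ are bounded.

(1) Under the restriction that $B$ is independent of $D$, the ACME is identified if and only if heterogeneity is not pure intensity.

(2) Let the dependence between $B$ and $D$ be unrestricted, and suppose that heterogeneity is not pure intensity. Then the ACME is identified unless $G$ is a multiple of a beta variable or takes its values in a geometric sequence. For every beta law, there is a bounded model, not of pure intensity, in which $G$ has that law and the ACME is not identified.
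\end{theorem}

\section{Where Does the Information Come From?}\label{sec:where}

When the sign of $\gamma$ varies, the argument is short. Intensity cannot change a sign, so $\sgn(\gamma)$ is independent of $\delta$ and serves as an instrument. The difficult case is the usual one, in which the treatment moves the mediator in the same direction everywhere.

In that case we use the fact that intensity enters all moments of the same total degree through the same factor. Write $c_r=\E[C^r]$, $g_r=\E[G^r]$ and $d_r=\E[D^r]$, and let
\[
\mu_{j,l}(b)=\E[\gamma^j(\tau-b\gamma)^l].
\]
At a common slope, $\mu_{j,l}(\beta)=c_{j+l}\,g_j\,d_l$. All three unknown sequences therefore cancel from
\begin{equation}\label{eq:hex}
h_{j,l}=\mu_{j+2,l+1}\,\mu_{j,l+2}\,\mu_{j+1,l}-\mu_{j+1,l+2}\,\mu_{j+2,l}\,\mu_{j,l+1},
\end{equation}
and $h_{j,l}(\beta)=0$. Let $h(b)$ collect the seven polynomials with $l\in\{0,1\}$, $j\ge0$ and $j+l\le3$. They involve moments of degree at most six. We show that a second common root forces $D$ to be constant or $G$ to have the first six moments of a gamma law. Theorem \ref{thm:one} needs no moment assumption because a second representation itself forces $G$ and $D$ to have finite moments.

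With random slopes, we use the observable ratios
\[
x_r=\frac{\E[\gamma^{r-1}\tau]}{\E[\gamma^r]},\qquad y_r=\frac{\E[\gamma^{r-2}\tau^2]}{\E[\gamma^r]}.
\]
Intensity cancels again. With $\rho_r=g_{r-1}/g_r$,
\begin{equation}\label{eq:xy}
x_r=\E[B]+d_1\rho_r,\qquad y_r=\E[B^2]+2\E[BD]\rho_r+d_2\,\rho_r\rho_{r-1}.
\end{equation}
If $d_1\ne0$, we can eliminate $\rho_r$ and $\rho_{r-1}$ to obtain, for every $r\ge2$,
\begin{equation}\label{eq:reg}
y_r=a_0+a_1x_r+a_2x_{r-1}+a_3x_rx_{r-1},\qquad a_3=d_2/d_1^2,\quad a_2=-a_3\E[B].
\end{equation}
This is an exact linear regression whose observations are the orders $r$. The mean slope is $-a_2/a_3$.

\section{Estimation and Inference}\label{sec:est}

Both sets of restrictions depend only on the moments $\theta_{j,l}=\E[\gamma^j\tau^l]$. These can be estimated without estimating any single group's effects accurately.

\begin{assumption}[Sampling]\label{ass:samp}
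The $K$ groups are independent and identically distributed. Each contributes $n$ pairs of one treated and one control unit. Given the group, the within-pair differences $(\Delta M_{ki},\Delta Y_{ki})$ are independent and identically distributed with mean $(\gamma_k,\tau_k)$. Their unconditional moments of order $2n$ are finite.
\end{assumption}

For $j+l\le n$, let $\hat\theta_{j,l}$ be the average of
\[
\Delta M_{ki_1}\cdots\Delta M_{ki_j}\,\Delta Y_{ki_{j+1}}\cdots\Delta Y_{ki_{j+l}}
\]
over groups $k$ and distinct indices $i_1,\dots,i_{j+l}$. This is the usual U-statistic; Bibaut et al.\ (2024) use its second-order version. It is unbiased even when the errors in $M$ and $Y$ are correlated. By the central limit theorem, $\sqrt K(\hat\theta-\theta)$ is asymptotically normal as $K\to\infty$ with $n$ fixed.

Write $w_r=g_r/g_{r-1}$ and $\Delta_r=w_{r+1}-w_r$, and write $h(b,\theta)$ to show the dependence of \eqref{eq:hex} on the moments.

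\begin{proposition}\label{prop:est1}
Suppose Assumptions \ref{ass:main} and \ref{ass:samp} hold with a common slope, $n\ge6$ and $\gamma>0$. Suppose that $G$ and $D$ are nonconstant and that $\Delta_1,\dots,\Delta_5$ do not form a geometric progression. Let $\hat\beta$ minimize $\|h(b,\hat\theta)\|^2$ over a compact interval with $\beta$ in its interior. Then $J=\partial_bh(\beta,\theta)\neq0$, and
\[
\sqrt K(\hat\beta-\beta)=-\|J\|^{-2}J^{\top}\partial_\theta h(\beta,\theta)\,\sqrt K(\hat\theta-\theta)+o_p(1).
\]
Hence $\hat\beta\hat\theta_{1,0}$ is a root-$K$ consistent and asymptotically normal estimator of the ACME.
\end{proposition}

\begin{proposition}\label{prop:est2}
Suppose Assumptions \ref{ass:main} and \ref{ass:samp} hold with $n\ge5$, square-integrable $B$ and $D$, and $\E[\gamma^r]\ne0$ for $r\le n$. Suppose that the vectors $(1,x_r,x_{r-1},x_rx_{r-1})$, $2\le r\le n$, span $\R^4$. Fit \eqref{eq:reg} by least squares, using $\hat\theta$ in place of $\theta$. Then $-\hat\theta_{1,0}\hat a_2/\hat a_3$ is a root-$K$ consistent and asymptotically normal estimator of the ACME.

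The spanning condition holds for all sufficiently large $n$ if effects are bounded, $\gamma>0$, $\E[\delta]\ne0$, and $G$ is not one of the exceptions in Theorem \ref{thm:two}(2).
\end{proposition}

Standard errors follow from the delta method and the sample covariance of the group-level U-statistics.

\begin{remark}[Weak identification]
Normal approximations will be poor near the exceptional cases. For a common slope, let $\Theta_K$ be an asymptotic $1-\alpha$ confidence region for $\theta$, and report
\[
\{b\,\vartheta_{1,0}:\ \vartheta\in\Theta_K,\ h(b,\vartheta)=0\}.
\]
This set contains the ACME whenever $\theta\in\Theta_K$. It is therefore valid whether or not $\beta$ is identified.
\end{remark}

\section{Two Worked Examples}\label{sec:ex}

\subsection{Example I: An Inert Mediator}

Let $C$, $G$ and $D$ be uniform on $(0,1)$, $(\frac12,\frac32)$ and $(0,2)$, and let $\beta=0$. The mediator has no effect. Here $\Var(\gamma)=1/9$ and $\Var(\E[\gamma\mid C])=1/12$. By Proposition \ref{prop:bias}, the regression attributes $75\%$ of the total effect to the mediator.

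We have $(w_1,\dots,w_4)=(1,\frac{13}{12},\frac{15}{13},\frac{121}{100})$, and formula \eqref{eq:hj0} in the SI gives
\[
h_{0,0}(b)\propto b\,(3+2b),\qquad h_{1,0}(b)\propto b\,(652+573b).
\]
The only common root is the true slope. In this example, moments of degree four suffice.

\subsection{Example II: The Beta Exception}

Let $(\gamma,\tau)$ be uniform on the triangle $0<\gamma<\tau<1$. One representation is $C=\tau$, $G=\gamma/\tau$, $B=0$ and $D=1$, with an ACME of zero. Another is $C=1$, $G=\gamma$, $D=W$ and $B=1-W$, where $W=(\tau-\gamma)/(1-\gamma)$ is uniform and independent of $\gamma$. Its ACME is $1/6$. The second representation makes $B$ and $D$ dependent. By Theorem \ref{thm:two}(1), every representation in which they are independent has an ACME of zero.

\section{Discussion and Extension}\label{sec:ext}

Theorem \ref{thm:one} reaches beyond one mediator with a linear effect. Let $M$ take values in any measurable space, so that it may list several dependent mediators. Suppose $Y(t,m)=f(m)+\varepsilon(t)$, where $f$ is an unknown bounded function common to all groups and $\varepsilon(t)$ may depend arbitrarily on the potential mediators. For bounded measurable $u$, randomization identifies $\gamma_k(u)=\E_k[u(M(1))-u(M(0))]$. The indirect effect is $\eta_k=\gamma_k(f)$. Noncompliance scales all the $\gamma_k(u)$ by the same factor.

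\begin{proposition}[Nonparametric Effects]\label{prop:np}
Suppose $\gamma(u)=CG(u)$ for all $u$ and $\delta=CD$, where $C>0$, the process $G(\cdot)$ and $D$ are mutually independent. Suppose $\PP(D\neq0)>0$. If no bounded $u$ has $G(u)=1$ almost surely, then every bounded $f'$ compatible with this model and the law of $(\gamma(\cdot),\tau)$ satisfies $\gamma(f')=\eta$ almost surely. If such a $u$ exists, the ACME is not identified.
\end{proposition}

Intensity may also be endogenous. Canvassers may work hardest where they expect the largest effects. Without further data, any slope then fits when $\gamma>0$: take $C=\gamma$ and $G=1$. One auxiliary outcome with its own independent mechanism, such as a manipulation check, restores identification.

\begin{proposition}[Endogenous Intensity]\label{prop:endo}
Suppose $\gamma=CG$ and $\tau=\beta\gamma+CD$, and let $\zeta=CH$ be the treatment effect on an auxiliary outcome, with $H\ne0$ almost surely. Suppose that $G$, $D$ and $H$ are mutually independent, while $C>0$ may depend on them in any way. If $G$ and $D$ are nonconstant and not both multiples of gamma variables, then the law of $(\gamma,\tau,\zeta)$ identifies $\beta$.
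\end{proposition}

The results have three main limitations. First, Assumption \ref{ass:main} and Fu's assumption are not nested. When intensity is constant, we ask for independence where Fu asks for zero covariance. Second, intensity must scale the mechanisms in the same proportion. This is exact when people are either reached or unaffected, but it is a restriction for graded doses. Moderators that act on the mechanisms in other ways must still be controlled. Third, higher moments are hard to estimate. The estimators are intended for large collections of sites or experiments, and we have not studied their finite-sample performance.

\section{Conclusion}

Unequal intensity makes distinct mechanisms move together, and a regression of one treatment effect on another then mistakes direct effects for mediation. The joint distribution of the effects usually contains enough information to undo this, even though intensity is never observed. We have characterized when it does, for arbitrary distributions with a common slope and for bounded effects with independent random slopes.

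For design, the results distinguish two kinds of heterogeneity. Variation that only rescales the treatment cannot identify the mediation effect. Variation in the mediator's own response generally can, even when it is mixed with an unknown amount of variation in intensity. Identification when each mechanism has its own unknown dose--response curve remains open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Angrist, J., G. Imbens and D. Rubin (1996). Identification of causal effects using instrumental variables. \textit{Journal of the American Statistical Association} 91.
\item Bibaut, A., W. Chou, S. Ejdemyr and N. Kallus (2024). Learning the covariance of treatment effects across many weak experiments. \textit{KDD '24}. arXiv:2402.17637.
\item Bowden, J., G. Davey Smith and S. Burgess (2015). Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. \textit{International Journal of Epidemiology} 44.
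\item Casson, M. C. (1973). Linear regression with error in the deflating variable. \textit{Econometrica} 41.
\item Fu, J. (2024). Extracting mechanisms from heterogeneous effects: an identification strategy for mediation analysis. arXiv:2403.04131.
\item Fu, J. and T. Slough (2024). Heterogeneous treatment effects and causal mechanisms. arXiv:2404.01566.
\item Guo, Z., H. Kang, T. Cai and D. Small (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \textit{Journal of the Royal Statistical Society B} 80.
\item Imai, K., L. Keele and T. Yamamoto (2010). Identification, inference and sensitivity analysis for causal mediation effects. \textit{Statistical Science} 25.
\item Kang, H., A. Zhang, T. Cai and D. Small (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \textit{Journal of the American Statistical Association} 111.
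\item Koles\'ar, M., R. Chetty, J. Friedman, E. Glaeser and G. Imbens (2015). Identification and inference with many invalid instruments. \textit{Journal of Business \& Economic Statistics} 33.
\item Lewbel, A., S. Schennach and L. Zhang (2024). Identification of a triangular two equation system without instruments. \textit{Journal of Business \& Economic Statistics} 42.
\item Lukacs, E. (1955). A characterization of the gamma distribution. \textit{Annals of Mathematical Statistics} 26.
\item Mesters, G., A. Ribot, A. Seigal and P. Zwiernik (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.
\item Mesters, G. and P. Zwiernik (2024). Non-independent components analysis. \textit{Annals of Statistics} 52. arXiv:2206.13668.
\item Pearson, K. (1897). On a form of spurious correlation which may arise when indices are used in the measurement of organs. \textit{Proceedings of the Royal Society of London} 60.
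\item Reardon, S. and S. Raudenbush (2013). Under what assumptions do site-by-treatment instruments identify average causal effects? \textit{Sociological Methods \& Research} 42.
\item Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \textit{Econometrica} 18.
\item Ribot, A., A. Seigal and P. Zwiernik (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.
\item Robins, J. and S. Greenland (1992). Identifiability and exchangeability for direct and indirect effects. \textit{Epidemiology} 3.
\item \c{S}ent\"urk, D. and H.-G. M\"uller (2005). Covariate-adjusted regression. \textit{Biometrika} 92.
\end{list}}

\clearpage
\appendix
\part*{Supplementary Information}

Statements about random variables hold almost surely. A tilde denotes a copy that is independent of everything else. A prime marks a second representation and never a derivative. We use one published theorem.

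\medskip
\noindent\textbf{Lukacs's theorem (1955).} \textit{Let $X_1,X_2$ be independent, positive and nonconstant. Then $X_1+X_2$ is independent of $X_1/(X_1+X_2)$ if and only if $X_1$ and $X_2$ are gamma variables with a common scale.}

\medskip
If $G>0$ is nonconstant, the Cauchy--Schwarz inequality gives $g_r^2<g_{r-1}g_{r+1}$. Hence $\rho_r=1/w_r$ is \textit{strictly decreasing} in $r$, a fact that we use repeatedly.

\section{Preliminary Lemmas}

\begin{lemma}\label{lem:cov}
Let $C>0$, $G>0$ and $W$ be independent. Let $F$ be bounded, with $\phi(g)=\E F(g,W)$ nonincreasing. Then $\Cov(F(G,W),\arctan(CG))\le0$, with equality only if $\phi(G)$ is constant.
\end{lemma}

\begin{proof}
The function $\psi(g)=\E\arctan(Cg)$ is strictly increasing. The two variables are independent given $G$. Their covariance is therefore $\frac12\E[(\phi(G)-\phi(\tilde G))(\psi(G)-\psi(\tilde G))]$. The integrand is nonpositive, and it is negative whenever $\phi(G)\ne\phi(\tilde G)$.
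\end{proof}

\begin{lemma}\label{lem:pure}
(1) Under pure intensity, every $b\in\R$ is the slope of a common-slope representation.

(2) If $G$ is constant in some representation, heterogeneity is pure intensity.

(3) Under pure intensity, every common-slope representation has $G$ constant or $D=0$.
\end{lemma}

\begin{proof}
For (1), take $C=|\gamma|$, $G=\sgn(\gamma)$ and $D=G(\tau/\gamma-b)$. For (2), $G\neq0$ and $\tau/\gamma=B+D/G$ is independent of $CG$. For (3), change the signs of $\gamma$ and $\tau$ if necessary so that $G>0$. Then $\arctan(|D|/G)$ is independent of $CG$. Unless $D=0$, the function $g\mapsto\E\arctan(|D|/g)$ is strictly decreasing, so Lemma \ref{lem:cov} makes $G$ constant.
\end{proof}

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $U_1,U_2>0$ have finite moments of some order $p>0$. Let $C>0$ be independent of each pair $(U_i,W_i)$. If $(CU_1,W_1)\eqd(CU_2,W_2)$, then $(U_1,W_1)\eqd(U_2,W_2)$.
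\end{lemma}

\begin{proof}
Fix $t\in\R$. The function $s\mapsto\E[U_1^se^{itW_1}]-\E[U_2^se^{itW_2}]$ is holomorphic on the strip $0<\operatorname{Re}s<p$ and continuous on its closure. It vanishes on a segment of the imaginary axis around zero, because $\E[C^s]\neq0$ there. By Schwarz reflection and the identity theorem, it vanishes identically. The pairs $(\log U_i,W_i)$ thus have the same characteristic function.
\end{proof}

\begin{lemma}[Six Moments]\label{lem:six}
Let $G>0$ and $D$ be independent and nonconstant, with $\E[G^6]<\infty$ and $\E|D|^3<\infty$. Put $m_{j,l}=\E[G^j(G+D)^l]$. Suppose that the seven expressions \eqref{eq:hex} vanish with $m$ in place of $\mu$. Then $m_{0,2}m_{1,0}=m_{1,1}m_{0,1}$ and $\Delta_1=\dots=\Delta_5$.
\end{lemma}

\begin{proof}
Let $P_l(r)=m_{r-l,l}/m_{r,0}$. Then
\[
P_1(r)=1+d_1\rho_r,\qquad P_2(r)=1+2d_1\rho_r+d_2\rho_r\rho_{r-1}>0 .
\]
Dividing \eqref{eq:hex} by $m_{r,0}m_{r-1,0}m_{r-2,0}$, with $r=j+l+3$, gives
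\begin{align}
P_1(r)P_2(r-1)&=P_2(r)P_1(r-2), &&3\le r\le6,\label{eq:l0}\\
P_2(r)P_3(r-1)P_1(r-2)&=P_3(r)P_1(r-1)P_2(r-2), &&4\le r\le6.\label{eq:l1}
\end{align}
If $d_1=0$, then \eqref{eq:l0} makes $\rho_r\rho_{r-1}$ constant, which is false. So the numbers $z_r=d_1\rho_r$ are nonzero and distinct. At most one of $P_1(1),\dots,P_1(6)$ can vanish. By \eqref{eq:l0}, $P_1(r)$ and $P_1(r-2)$ vanish together, so none does.

Now \eqref{eq:l0} says that $P_2(r)/\{P_1(r)P_1(r-1)\}$ equals a constant $e'$ for $2\le r\le 6$. Given this, \eqref{eq:l1} says that $P_3(r)/\{P_1(r)P_1(r-1)P_1(r-2)\}$ equals a constant $f'$ for $3\le r\le6$. With $e=d_2/d_1^2>1$ and $f=d_3/d_1^3$, these statements read
\begin{align}
1+2z_r+ez_rz_{r-1}&=e'(1+z_r)(1+z_{r-1}),\label{eq:two}\\
1+3z_r+3ez_rz_{r-1}+fz_rz_{r-1}z_{r-2}&=f'(1+z_r)(1+z_{r-1})(1+z_{r-2}).\label{eq:three}
\end{align}
Fix $3\le r\le6$. Put $z=z_{r-1}$, $p=2-e'+(e-e')z$ and $q=(e-e')z-e'$. Equation \eqref{eq:two} at $r$ and at $r-1$ gives
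\begin{align*}
p\,z_r&=e'-1+e'z, & p\,(1+z_r)&=1+ez,\\
q\,z_{r-2}&=e'-1+(e'-2)z, & q\,(1+z_{r-2})&=(e-2)z-1.
\end{align*}
Multiplying \eqref{eq:three} by $pq$ shows that $\Pi(z)=0$, where
\begin{align*}
\Pi(z)={}&q\{p+3(1+ez)(e'-1+e'z)\}+fz(e'-1+e'z)\{e'-1+(e'-2)z\}\\
&-f'(1+z)(1+ez)\{(e-2)z-1\}.
\end{align*}
As a polynomial in $z$, $\Pi$ has degree at most three. It has the four distinct roots $z_2,\dots,z_5$, so it is identically zero.

At $z=-1$ we have $p=2-e$ and $q=-e$, so $\Pi(-1)=f-e(2e-1)$. Hence $f=e(2e-1)$. Next put $\nu=e+e'-ee'$. At $z=-1/e$ we have $p=\nu/e$ and $q=(\nu-2e)/e$, and the two factors after $fz$ equal $-\nu/e$ and $(2-\nu)/e$. Therefore
\[
0=e^2\,\Pi(-1/e)=\nu\{\nu-2e+(2e-1)(2-\nu)\}=2\nu(e-1)^2(e'-1).
\]
If $\nu=0$, then $e'=e/(e-1)$ and \eqref{eq:two} factors as $(1+ez_{r-1})\{(e-2)z_r-1\}=0$. Each factor vanishes for at most one $r$, but the equation holds for five. Hence $e'=1$.

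With $r=2$, this is the first claim. Equation \eqref{eq:two} now becomes $1/z_r-1/z_{r-1}=e-1$. Thus $w_r-w_{r-1}=d_1(e-1)$ for $2\le r\le6$, which is the second claim.
\end{proof}

\section{Proof of Theorem \ref{thm:one}}

We first treat the case in which every variable is positive.

\begin{lemma}\label{lem:core}
Let $(C,G,D)$ and $(C',A,V)$ each consist of three independent positive variables, with $G$ and $A$ nonconstant. Suppose
\[
(CG,\;C(G+D))\eqd(C'A,\;C'V).
\]
Then $A$ is bounded, $V$ is constant, and $G$ and $D$ are gamma variables with a common scale.
\end{lemma}

\begin{proof}
We have $V>A$, so independence gives $\esssup A\le\essinf V<\infty$. By rescaling $C'$, we may assume $\esssup A=1$. Let $R=D/G$. Then
\begin{equation}\label{eq:R}
(CG,R)\eqd(C'A,\;V/A-1),\qquad r_0:=\essinf R=\essinf V-1 .
\end{equation}
In Steps 1--3, the factors of every product are taken to be independent.

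\textit{Step 1: one intensity is a factor of the other.} For $r_0<r\le r_0+1$, let $G_r$ have the law of $G$ given $R\le r$. Let $A_r$ have the law of $A$ given $V/A-1\le r$. By \eqref{eq:R},
\begin{equation}\label{eq:cond}
CG_r\eqd C'A_r,\qquad \frac{1+r_0}{1+r}\le A_r\le1 .
\end{equation}
The family $\log(CG_r)$ is therefore tight, and so is the family $\log G_r$. Let $S>0$ be a limit in law of $G_r$ along a sequence $r\downarrow r_0$. Since $A_r\to1$, we get $C'\eqd CS$.

\textit{Step 2: $G$ has a moment of some positive order.} Since $\E[R^{-p}]=\E[G^p]\E[D^{-p}]$, it suffices to show that $\E[R^{-p}]<\infty$ for some $p>0$. This is clear if $r_0>0$. Let $r_0=0$ and $Q(r)=\PP(R\le r)$. Suppose some integer $n\ge2$ satisfies $Q(r/n^2)<(1-1/n)Q(r)$ for all $0<r<1/n$. By iteration, $Q(r)$ is bounded by a multiple of a positive power of $r$, and we are done.

Otherwise there are $0<r_n<1/n$ with $Q(r_n/n^2)\ge(1-1/n)Q(r_n)$. By tightness, $\epsilon_n=\sup_{0<r\le1}\PP(G_r>n)\to0$. Then
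\[
\PP(D\le r_n/n)\ \ge\ \PP(R\le r_n/n^2,\ G\le n)\ \ge\ (1-\epsilon_n)(1-1/n)\,Q(r_n).
\]
The density of $G_{r_n}$ with respect to the law of $G$ is $\PP(D\le r_ng)/Q(r_n)$. It is thus at least $(1-\epsilon_n)(1-1/n)$ for $g\ge1/n$, so $G_{r_n}\to G$ in total variation. By \eqref{eq:cond}, $C'\eqd CG\eqd C'A$. This is impossible, since $A\le1$ is nonconstant and so $\E\arctan(C'A)<\E\arctan C'$.

\textit{Step 3: removing $C$.} By \eqref{eq:R} and \eqref{eq:cond}, $CG_rA\eqd C'A_rA\eqd CGA_r$. The variable $G_r$ has a bounded density with respect to the law of $G$. Step 2 and Lemma \ref{lem:cancel} therefore give $G_rA\eqd GA_r$. In the limit $SA\eqd G$, so $SA$ also has a moment of positive order.

Substitute $C'\eqd CS$ in \eqref{eq:R} and apply Lemma \ref{lem:cancel} again. This gives $(G,R)\eqd(SA,V/A-1)$. We may thus assume from now on that
\begin{equation}\label{eq:SAV}
G=SA,\qquad G+D=SV,
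\end{equation}
where $S,A,V$ are independent, and $G$ is independent of $D=S(V-A)$.

\textit{Step 4: $S$ has all moments.} Fix $y$ with $\PP(D\le y)>0$. If $G>x$ and $D\le y$, then $S>x$ and $V-A\le y/x$. Hence
\[
\PP(S>2x)\,\PP(A>\tfrac12)\,\PP(D\le y)\ \le\ \PP(G>x,\,D\le y)\ \le\ \PP(S>x)\,\PP(V-A\le y/x).
\]
Since $V-A>0$, the last factor tends to zero as $x\to\infty$. So for every $\epsilon>0$, we have $\PP(S>2x)\le\epsilon\,\PP(S>x)$ for all large $x$. It follows that $S$, and with it $G$, has moments of every positive order.

\textit{Step 5: $V$ and $D$ have all moments.} For bounded $\phi$, \eqref{eq:SAV} gives $\Cov(G,\phi(G+D))=\E[A]\Cov(S,\phi(SV))$. Because $D$ is independent of $G$ and $V$ is independent of $S$, this can be written as
\[
\E[(G-\tilde G)\{\phi(G+D)-\phi(\tilde G+D)\}]=\E[A]\;\E[(S-\tilde S)\{\phi(SV)-\phi(\tilde SV)\}].
\]
Take $\phi(x)=\min(x,N)^l$ for an integer $l\ge1$. Both integrands are nonnegative and nondecreasing in $N$. By monotone convergence,
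\[
\E[(G-\tilde G)\{(G+D)^l-(\tilde G+D)^l\}]=2\,\E[A]\Cov(S,S^l)\,\E[V^l],
\]
with the convention $0\cdot\infty=0$. The left side is positive because $G$ is nonconstant, so $\Cov(S,S^l)>0$. The terms $D^l$ cancel inside the braces, so the left side is finite if $\E[D^{l-1}]$ is finite. In that case $\E[V^l]<\infty$ and $\E[D^l]\le\E[S^l]\E[V^l]<\infty$. Induction from $l=1$ proves the claim.

\textit{Step 6: conclusion.} The variable $V-A$ is positive, nonconstant and independent of $S$, so $D=S(V-A)$ is nonconstant. By \eqref{eq:SAV},
\[
m_{j,l}=\E[G^j(G+D)^l]=\E[S^{j+l}]\,\E[A^j]\,\E[V^l],
\]
so the expressions \eqref{eq:hex} vanish. Lemma \ref{lem:six} gives $m_{0,2}m_{1,0}=m_{1,1}m_{0,1}$, that is, $\E[V^2]=\E[V]^2$. Thus $V$ is constant. Then $G+D=SV$ is independent of $G/(G+D)=A/V$, and Lukacs's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
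Part (1) is Lemma \ref{lem:pure}. Assume that heterogeneity is not pure intensity. We prove the following claim.

\medskip
\noindent\textit{Claim. If two representations have different common slopes, then in one of them $G$ and $D$ are nonzero multiples of gamma variables, and in the other $D$ is constant.}
\medskip

Let the representations be $(C,G,b,D)$ and $(C',G',b',D')$. By Lemma \ref{lem:pure}, $G$ and $G'$ are nonconstant. Divide $D$ and $D'$ by $b-b'$, and put
\[
Z=\frac{\tau-b\gamma}{b-b'},\qquad Z'=\frac{\tau-b'\gamma}{b-b'}=Z+\gamma .
\]
Then $(\gamma,Z)\eqd(CG,CD)$ and $(\gamma,Z')\eqd(C'G',C'D')$. Exchanging the two representations replaces $(Z,Z')$ by $(-Z',-Z)$.

\textit{The sign of $\gamma$ is constant.} Both $Z$ and $Z'$ are independent of $\sgn(\gamma)$. Hence $\E[\arctan Z'-\arctan Z\mid\sgn(\gamma)]$ is constant. It also has the same sign as $\gamma$. So $\sgn(\gamma)$ is constant, and it is not zero. Changing the signs of $\gamma$ and $\tau$ if necessary, we assume $G,G'>0$.

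\textit{Splitting into three events.} The events
\[
E_+=\{Z>0\},\qquad E_0=\{Z\le0\le Z'\},\qquad E_-=\{Z'<0\}
\]
form a partition. In the first representation, $E_+=\{D>0\}$, so $E_+$ is independent of $\gamma$. In the second, $E_+=\{D'>G'\}$. Let $\phi(g)=\PP(D'>g)$. By Lemma \ref{lem:cov}, $\phi(G')=\phi(g_*)$ for some constant $g_*$. The events $\{D'>g\}$ are nested, so $\{D'>G'\}$ and $\{D'>g_*\}$ differ by an event of probability $\E|\phi(G')-\phi(g_*)|=0$.

Thus $E_+$ depends only on $D$ in the first representation and only on $D'$ in the second. By symmetry the same holds for $E_-$, and hence for $E_0$. Conditioning on any of these events changes only the laws of $D$ and $D'$, and preserves independence.

\textit{The event $E_0$ is null.} Suppose not, and condition on it. The variables $-Z/\gamma$ and $Z'/\gamma$ lie in $[0,1]$ and sum to one. Their covariances with $\arctan\gamma$ therefore sum to zero. In the respective representations they equal $|D|/G$ and $D'/G'$, with conditional means $\E|D|/G$ and $\E[D']/G'$. By Lemma \ref{lem:cov}, both covariances are nonpositive. At least one of $\E|D|$ and $\E[D']$ is positive, and the corresponding covariance is negative. This is a contradiction.

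\textit{Only one of $E_+$ and $E_-$ occurs.} If $\PP(E_+)>0$, condition on $E_+$ and apply Lemma \ref{lem:core} with $(A,V)=(G',D')$. Then $G$ is gamma and $G'$ is bounded. If $\PP(E_-)>0$, symmetry makes $G'$ gamma and $G$ bounded. These cannot both hold. After exchanging the representations if necessary, $\PP(E_+)=1$, and Lemma \ref{lem:core} proves the claim.

By the claim, exactly one of any two representations with different slopes has a constant $D$. So there cannot be three slopes. In case (2), heterogeneity is not pure intensity, by Lemma \ref{lem:pure}(3). The slope $b-q/p$ is attained by
\[
C'=C(\Gamma_1+\Gamma_2),\qquad G'=p\,\Gamma_1/(\Gamma_1+\Gamma_2),\qquad D'=q .
\]
This proves (2), and the claim proves (3). Finally, let the true $G$ and $D$ be nonconstant. Lemma \ref{lem:pure}(3) rules out pure intensity. If there is a second slope, the claim shows that $G$ and $D$ are multiples of gamma variables. Part (2) gives the converse.
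\end{proof}

\section{Proof of Theorem \ref{thm:two}}

For a nonconstant $G>0$ with $\esssup G=1$, put $s_r=\rho_r-1$ and $u_r=1/s_r$. The ratio $g_r/g_{r-1}$ increases to $\lim g_r^{1/r}=1$. Hence $s_r$ decreases strictly to zero.

\begin{lemma}\label{lem:rec}
Suppose that the four sequences $1$, $s_r$, $s_{r-1}$ and $s_rs_{r-1}$, indexed by $r\ge2$, are linearly dependent. Then $u_r=\kappa u_{r-1}+\omega$ for unique constants $\kappa\ge1$ and $\omega$.

If $\kappa=1$, then $G\sim\mathrm{Beta}(u_1/\omega,1/\omega)$. If $\kappa>1$ and $q=1/\kappa$, then $G$ takes its values in $\{1,q,q^2,\dots\}$ and has atoms at $1$ and $q$.
\end{lemma}

\begin{proof}
Since $s_r\to0$, the coefficient of the sequence $1$ is zero. Dividing by $s_rs_{r-1}$ gives a nontrivial linear relation among $u_{r-1}$, $u_r$ and $1$. The sequence $u$ is not constant, so the relation can be solved for $u_r$, with unique coefficients. The increments of $u$ are positive, are geometric with ratio $\kappa$, and have an infinite sum. So $\kappa\ge1$.

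If $\kappa=1$, then $\omega>0$. With $\alpha=u_1/\omega$ and $a=1/\omega$,
\[
\frac{g_r}{g_{r-1}}=\frac{u_r}{u_r+1}=\frac{\alpha+r-1}{\alpha+a+r-1}.
\]
These are the moment ratios of $\mathrm{Beta}(\alpha,a)$, and moments determine a law on $[0,1]$.

If $\kappa>1$, then $u_r=k_1q^{-r}+k_0$ with $k_1>0$. The identity $u_r(g_{r-1}-g_r)=g_r$ becomes
\[
k_1\E[G^{r-1}(1-G)]=q\,\E[(qG)^{r-1}\{(1+k_0)G-k_0\}],\qquad r\ge1 .
\]
Let $P_G$ be the law of $G$. Moments also determine finite signed measures on $[0,1]$. So $(1-x)P_G(dx)$ is the image, under $x\mapsto qx$, of a signed measure that is absolutely continuous with respect to $P_G$. Hence $P_G$ gives no mass to $(q,1)$ and, by induction, none to any interval $(q^{i+1},q^i)$. There is an atom at $1$ because $\esssup G=1$. Comparing the masses of the two measures at $q$ gives $k_1(1-q)\PP(G=q)=q\,\PP(G=1)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
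Under pure intensity, $\E[\gamma]\ne0$ and Lemma \ref{lem:pure}(1) gives every value of the ACME. Assume from now on that heterogeneity is not pure intensity. In every representation $G$ is then nonconstant. By independence, $C$, $G$ and $D+BG$ are bounded. So $D+Bg$ is bounded for two different values of $g$, and $B$ and $D$ are bounded.

Take two representations with $\E[B]\neq\E[B']$. In the first,
\[
\E[\tau\mid\sgn(\gamma)]=c_1d_1+\E[B]\,\E[\gamma\mid\sgn(\gamma)],
\]
and likewise in the second. Subtracting shows that $\E[\gamma\mid\sgn(\gamma)]$ is constant, so $\sgn(\gamma)$ is constant. By changing signs and rescaling the intensities, we may assume $G,G'>0$ and $\esssup G=\esssup G'=1$.

\textit{Part (2).} By \eqref{eq:xy},
\[
x_r=\E[B]+d_1+d_1s_r=\E[B']+d_1'+d_1's_r' .
\]
Letting $r\to\infty$ gives $\E[B]+d_1=\E[B']+d_1'$. Hence $d_1\ne d_1'$ and $d_1s_r=d_1's_r'$. It follows that $d_1$ and $d_1'$ are nonzero and have the same sign, and that
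\[
s_r'=\lambda s_r,\qquad \lambda=d_1/d_1'>0,\quad\lambda\ne1 .
\]
Equating the two expressions for $y_r$ now gives a linear relation among $1$, $s_r$, $s_{r-1}$ and $s_rs_{r-1}$. The last two coefficients are $d_2-\lambda d_2'$ and $d_2-\lambda^2d_2'$. They cannot both vanish, because $d_2'>0$. Lemma \ref{lem:rec} shows that $G$ is one of the stated exceptions.

To see that each beta law is a true exception, let $(U_1,U_2,U_3)$ be Dirichlet with parameters $(\alpha,a,1)$. Put $\gamma=U_1$ and $\tau=U_1+U_2$. Then $\gamma/\tau\sim\mathrm{Beta}(\alpha,a)$ is independent of $\tau$, and $W=U_2/(1-U_1)$ is independent of $\gamma$. Thus
\[
(C,G,B,D)=(\tau,\ \gamma/\tau,\ 0,\ 1),\qquad (C',G',B',D')=(1,\ \gamma,\ 1-W,\ W)
\]
are two representations, with zero and positive ACME. By Lemma \ref{lem:pure}(3), heterogeneity is not pure intensity.

\textit{Part (1).} We continue with the two general representations above. Assume in addition that $B$ is independent of $D$ and $B'$ is independent of $D'$. We derive the contradiction $\lambda=1$.

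Replacing $\tau$ by $-\tau$ if necessary, let $d_1,d_1'>0$. Then $\bar d=\esssup D$ and $\bar d'=\esssup D'$ are positive. Write $\Phi_X(t)=\E[e^{tX}]$. Since $u_r'=u_r/\lambda$, Lemma \ref{lem:rec} also applies to $G'$, with constants $\kappa$ and $\omega/\lambda$. There are two cases.

\textit{Case $\kappa=1$.} Here $G\sim\mathrm{Beta}(\alpha,a)$ and $G'\sim\mathrm{Beta}(\alpha,a')$, with the same $\alpha$ and with $a'=\lambda a$. Write $\tau/\gamma=(B+D)+D(1-G)/G$ and $(a)_i=a(a+1)\cdots(a+i-1)$. For $r\ge l$, the beta integral gives
\[
\frac{\E[\gamma^{r-l}\tau^l]}{\E[\gamma^r]}=\sum_{i=0}^l\binom li\,\E[(B+D)^{l-i}D^i]\;(a)_i\,\frac{\Gamma(\alpha+r-i)}{\Gamma(\alpha+r)} .
\]
The last ratio is asymptotic to $r^{-i}$, so these sequences are linearly independent. Comparing the two representations,
\[
(a)_i\,\E[(B+D)^mD^i]=(a')_i\,\E[(B'+D')^m(D')^i]\qquad\text{for all }m,i\ge0 .
\]
Multiply by $t^m/m!$, sum over $m$, and divide by the result for $i=0$. By independence, $\Phi_B$ and $\Phi_{B'}$ cancel:
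\[
(a)_i\,\frac{\E[D^ie^{tD}]}{\E[e^{tD}]}=(a')_i\,\frac{\E[(D')^ie^{tD'}]}{\E[e^{tD'}]} .
\]
Letting $t\to\infty$ with $i=1,2$ gives $a\bar d=a'\bar d'$ and $a(a+1)\bar d^{\,2}=a'(a'+1)(\bar d')^2$. Dividing the second equation by the square of the first gives $a=a'$. So $\lambda=1$.

\textit{Case $\kappa>1$.} Let $p_i=\PP(G=q^i)/\PP(G=1)$, so that $p_0=1$ and $p_1>0$. Define $p_i'$ likewise. For purely imaginary $t$ and $x=q^r$,
\[
\frac{\E[\gamma^re^{t\tau/\gamma}]}{\E[\gamma^r]}=\Phi_B(t)\,\frac{\sum_ip_i\,\Phi_D(t/q^i)\,x^i}{\sum_ip_i\,x^i}.
\]
The right side is analytic in $x$ near zero. It agrees with its primed version at every $x=q^r$, so their Taylor coefficients agree. Each coefficient is an entire function of $t$, so the equalities extend to real $t$.

Put $L(t)=\Phi_D(t/q)/\Phi_D(t)$ and $L_+(t)=L(t/q)$, and define $L'$ and $L'_+$ from $D'$. Dividing the coefficients of $x$ and $x^2$ by the constant coefficient gives
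\begin{align}
p_1(L-1)&=p_1'(L'-1),\label{eq:L1}\\
p_2(LL_+-1)-p_1^2(L-1)&=p_2'(L'L'_+-1)-(p_1')^2(L'-1).\label{eq:L2}
\end{align}
Differentiating \eqref{eq:L1} at zero gives $p_1d_1=p_1'd_1'$. Thus $p_1'=\lambda p_1$ and $L=\lambda L'+1-\lambda$. Substituting in \eqref{eq:L2} yields a linear relation among $1$, $L'$, $L'_+$ and $L'L'_+$.

As $t\to\infty$, these four functions grow at the distinct exponential rates $0$, $\sigma$, $\sigma/q$ and $\sigma+\sigma/q$, where $\sigma=\bar d'(1/q-1)>0$. So every coefficient in the relation is zero. The coefficient of $L'_+$ is $p_2\lambda(1-\lambda)$, whence $p_2=0$. The coefficient of $L'$ is then $p_1^2\lambda(\lambda-1)$. So $\lambda=1$ in this case too.
\end{proof}

\section{Proofs of the Propositions}

\subsection{Proof of Proposition \ref{prop:bias}}

We have $\E[\tau\mid C,G]=\E[B]\gamma+d_1C$. Hence $\Cov(\gamma,\tau)=\E[B]\Var(\gamma)+d_1g_1\Var(C)$. Multiply by $\E[\gamma]/\Var(\gamma)$, and use $\E[\gamma]=c_1g_1$, $\E[\delta]=c_1d_1$ and $\Var(\E[\gamma\mid C])=g_1^2\Var(C)$. \qed

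\subsection{Proof of Proposition \ref{prop:est1}}

By Assumption \ref{ass:samp} and independence, $C$, $G$ and $D$ have six moments. Let $t=\beta-b$. If $t\ne0$, then
\[
\mu_{j,l}(b)=c_{j+l}\,t^l\,\E[G^j(G+D/t)^l].
\]
The two products in \eqref{eq:hex} carry the same factors $c$ and the same power of $t$. So if $h(b,\theta)=0$, Lemma \ref{lem:six} applies to $G$ and $D/t$ and gives $\Delta_1=\dots=\Delta_5$. This is excluded, so $\beta$ is the only root.

For every $t$, we have
\[
\mu_{j,1}=c_{j+1}g_j(d_1+tw_{j+1}),\qquad \mu_{j,2}=c_{j+2}g_j(d_2+2td_1w_{j+1}+t^2w_{j+1}w_{j+2}).
\]
Substituting in \eqref{eq:hex},
\begin{equation}\label{eq:hj0}
\begin{aligned}
\frac{h_{j,0}(b)}{c_{j+1}c_{j+2}c_{j+3}\,g_jg_{j+1}g_{j+2}}
={}&t\,\{d_2\Delta_{j+2}-(2d_1^2-d_2)\Delta_{j+1}\}\\
&+t^2d_1\{w_{j+1}\Delta_{j+2}-w_{j+3}\Delta_{j+1}\}.
\end{aligned}
\end{equation}
If $J=0$, the coefficient of $t$ vanishes for $j=0,\dots,3$. Then $\Delta_1,\dots,\Delta_5$ is geometric with ratio $2d_1^2/d_2-1$, which is excluded. So $J\ne0$.

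The function $h$ is a polynomial in $(b,\theta)$, and $\hat\theta\to\theta$ in probability. The objective therefore converges uniformly on the compact interval, and uniqueness of the root gives $\hat\beta\to\beta$ in probability. With probability tending to one, $\partial_bh(\hat\beta,\hat\theta)^\top h(\hat\beta,\hat\theta)=0$. Expanding $h$ around $(\beta,\theta)$ gives
\[
\|J\|^2(\hat\beta-\beta)+J^\top\partial_\theta h(\beta,\theta)(\hat\theta-\theta)=o_p(|\hat\beta-\beta|+\|\hat\theta-\theta\|),
\]
which yields the stated expansion. The delta method gives the result for the ACME. \qed

\subsection{Proof of Proposition \ref{prop:est2}}

If $d_1=0$, then $x_r$ is constant and the spanning condition fails. So \eqref{eq:reg} holds, with $a_3\ge1$. The design matrix has full rank, so least squares at $\theta$ returns $(a_0,\dots,a_3)$ exactly. The estimator is thus a function of $\hat\theta$ that is smooth near $\theta$ and equals $\E[B]\E[\gamma]$ there. The delta method applies.

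For the last statement, $G$ is nonconstant, and we normalize $\esssup G=1$. Since $d_1\neq0$, $x_r$ is an invertible affine function of $s_r$. If the vectors failed to span $\R^4$ for every $n$, the four sequences in Lemma \ref{lem:rec} would be linearly dependent. Then $G$ would be one of the exceptions. \qed

\subsection{Proof of Proposition \ref{prop:np}}

Let $f'$ be compatible with the observed law, with components $(C',G'(\cdot),D')$. Put $u=f-f'$, and suppose $\PP(\gamma(u)\ne0)>0$. The pair $(\gamma(u),\,\tau-\gamma(f'))$ has the two representations $(C,G(u),1,D)$ and $(C',G'(u),0,D')$. Since $\gamma(u)$ is bounded, case (2) of Theorem \ref{thm:one} is impossible, so case (1) holds. As $\PP(D\ne0)>0$, the variable $G(u)$ is a nonzero constant. A multiple of $u$ then has $G(u)=1$. If no such function exists, we must have $\gamma(f')=\gamma(f)=\eta$.

Conversely, suppose $G(u)=1$. Replacing $(f,D)$ by $(f+bu,D-b)$ leaves the observed law unchanged and shifts the ACME by $b\,\E[C]$. \qed

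\subsection{Proof of Proposition \ref{prop:endo}}

The pair $(\gamma/|\zeta|,\tau/|\zeta|)$ equals $(G/|H|,(D+\beta G)/|H|)$. It satisfies Assumption \ref{ass:main} with intensity $1/|H|$ and common slope $\beta$. Any other model of the stated form for $(\gamma,\tau,\zeta)$ gives another common-slope representation of the same pair. The last statement of Theorem \ref{thm:one} shows that its slope is $\beta$. The ratios need not have finite moments, and the theorem requires none. \qed

\end{document}
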